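\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Vdm}{Vdm}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}

\title{Order Selection in Vector Autoregression\\ with Fewer Observations than Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The order of a vector autoregression (VAR) is usually chosen by comparing fitted models, and this breaks down when the dimension $k$ exceeds the sample size $n$. We show that the order can still be found, without sparsity, and we determine how large the last drop in expected squared error loss must be. We assume a bounded order, a spectral density bounded above and below, and i.i.d.\ innovations satisfying a fourth moment condition. Suppose first that the coefficient matrices and the innovation covariance share an unknown orthonormal eigenbasis, and that $C\log k\le n\le ck$. At order $p$, the smallest detectable drop is then, up to constants, $\min\{k,(k/n)^{p/2}\}$ for symmetric coefficients and $\min\{k,(k/n)^{p}\}$ for normal coefficients. A determinant criterion attains these rates without knowing $p$. For unrestricted coefficients, $p\ge2$ and a drop of $\delta k$, the required sample size is again a power of $k$ below one. We find this power to first order as $\delta\to0$, and attain it with a split-sample version of the mean square information criterion.
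\end{abstract}

\section{Introduction}

The lag order of a VAR says how much of the past matters for prediction, and it fixes the lags over which Granger causal effects are assessed. The standard ways of choosing it are AIC \citep{akaike}, BIC \citep{schwarz} and the criterion of \citet{hq}. Each penalizes the log determinant of a residual covariance matrix. With $k$ variables and $n\le k$ observations, even a VAR(1) typically interpolates the data, so none of these criteria is defined.

High-dimensional methods usually restore the fit by restricting the coefficients, for example to be sparse \citep{shojaie,nicholson} or banded \citep{guo}. Random matrix theory offers another route. \citet{bb} propose graphical order determination from the spectra of sample autocovariances, but for autoregressions they suppose that consistent coefficient estimates are available. \citet{lap} study linear processes whose coefficients share an eigenbasis, and \citet{nap} give a bootstrap model selection procedure for such processes. These works do not determine how many observations order selection requires.

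\citet{hs} approach the problem through one scalar curve, the expected squared error loss $L(p)$, which is flat from the true order $p_0$ onwards. Their mean square information criterion (MIC) penalizes a least squares estimate of this curve in fixed dimension. They suggest extending it to high dimensions by inserting autocovariance estimates directly into the loss. This raises the question of whether the point at which the loss becomes flat can be located when the model itself cannot be fitted.

We answer this question for stable VARs of bounded order, with spectral density eigenvalues in $[1/\kappa,\kappa]$ and i.i.d.\ innovations satisfying a fourth moment condition. Call $L(p_0-1)-L(p_0)$ the \emph{gap}. Our main result concerns processes whose coefficients and innovation covariance share an unknown orthonormal eigenbasis. For $C\log k\le n\le ck$, the smallest gap at which orders up to $p$ can be identified is, up to constants,
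\[
\min\{k,(k/n)^{p/2}\}\ \text{ for symmetric coefficients},\qquad
\min\{k,(k/n)^{p}\}\ \text{ for normal coefficients}.
\]
Thus each additional lag raises the exponent, and allowing complex eigenvalues doubles it. We also treat unrestricted coefficients. Table~\ref{tab} gives the resulting sample sizes, all of which are sublinear in the dimension.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Coefficients and innovation covariance & Largest order & Necessary and sufficient $n$\\
\midrule
Commuting and symmetric & $p\ge3$ & $k^{1-2/p}$, up to constants\\
Commuting and normal & $p\ge2$ & $k^{1-1/p}$, up to constants\\
Unrestricted & $p\ge2$ & $k^{1-(2+o(1))\log(1/\rho)/\log(1/\delta)}$\\
\bottomrule
\end{tabular}
\caption{Sample sizes for a gap of $\delta k$ under Assumptions~\ref{a1} and~\ref{a2}, with $\delta$ small and fixed and $k\to\infty$. Here $\rho=(\kappa-1)/(\kappa+1)$. The $o(1)$ refers to $k\to\infty$ followed by $\delta\to0$.}
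\label{tab}
\end{table}

Several ingredients come from earlier work. Shifted Toeplitz determinants underlie the corner method for univariate series \citep{bgm}. For independent observations, spectral moments of degree $m$ can be estimated from about $k^{1-2/m}$ samples by multiplying independent factors \citep{lnw,kv17}. The closest result to the last row of Table~\ref{tab} is that of \citet{kv18}. They use polynomial approximation to estimate the noise variance of a regression to accuracy $\delta$ from $k^{1-\Theta(1/\log(1/\delta))}$ independent samples. They also prove a lower bound by moment matching, a device used for that problem by \citet{vg}. Our treatment of unrestricted coefficients adapts their strategy to selecting an exact order from one dependent trajectory, and identifies the constant in the exponent. The first two rows rest on exact algebraic identities. We exhibit a polynomial in the autocovariances that detects the last lag, and we construct mixtures of autoregressions of different orders that agree on every polynomial of smaller degree.

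Section~\ref{s2} presents the idea for a single series. Section~\ref{s3} carries it to the multivariate case and shows how to estimate the resulting quantities. Section~\ref{s4} defines the order estimators and states their optimality, and Section~\ref{s5} discusses the results. Assumptions and proofs are in the appendix.

\textit{Notation:} We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Hats denote estimates, and $k\ge2$ throughout. The letters $c$ and $C$ denote positive constants, respectively small and large enough, that may change from line to line. They depend only on the maximal order $p_{\max}$ and on the constants $\kappa$ and $\mu$ in Assumptions~\ref{a1} and~\ref{a2}.

\section{A determinant in place of the loss}\label{s2}

Consider a stable univariate autoregression of order at most $p$, with coefficients $a_1,\dots,a_p$ and autocovariances $\gamma_h$. For a shift $s\ge0$, let
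\[
H_p(s)=[\gamma_{s+j-i}]_{i,j=1}^p .
\]
The Yule--Walker equations $\gamma_h=\sum_i a_i\gamma_{h-i}$, $h\ge1$, say that $H_p(s+1)$ is the companion matrix times $H_p(s)$. The companion matrix has determinant $(-1)^{p-1}a_p$. Therefore
\begin{equation}\label{corner}
\det H_p(s)=\{(-1)^{p-1}a_p\}^s\det H_p(0).
\end{equation}
The same holds with complex coefficients. For $s\ge1$ the determinant is zero beyond the true order, so it becomes flat just as the loss does. Unlike the loss, it is a polynomial in the autocovariances.

Now take $k$ such series and mix them by an unknown rotation. The individual series are hidden, but the sum of any polynomial over them is a trace and can be estimated. As we will see, a polynomial of degree $m$ incurs an error of about $(k/n)^{m/2}$. We therefore want a polynomial of the least possible degree whose contributions cannot cancel.

With $s=1$, the terms in \eqref{corner} can have either sign, and taking their squared modulus raises the degree to $2p$. With $s=2$ and real coefficients, each term is already nonnegative and the degree is only $p$. Our lower bounds show that these two degrees are the best possible, for complex and real coefficients respectively.

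\section{Extension to the multivariate case}\label{s3}

We observe $Z_1,\dots,Z_n$ from the stationary mean zero process
\[
Z_t=\sum_{i=1}^{p_0}A_iZ_{t-i}+\epsilon_t\in\mathbb R^k,\qquad \Cov(\epsilon_t)=\Sigma,\qquad 0\le p_0\le p_{\max},
\]
where $A_{p_0}\ne0$ if $p_0\ge1$. Let $\Gamma_h=\E(Z_tZ_{t-h}^T)$, $g_p=[\Gamma_1\ \cdots\ \Gamma_p]$ and $G_p=[\Gamma_{j-i}]_{i,j=1}^p$. The loss of the best linear predictor with $p$ lags is
\begin{equation}\label{loss}
L(p)=\Tr(\Gamma_0)-\Tr(g_pG_p^{-1}g_p^T),\qquad L(0)=\Tr(\Gamma_0).
\end{equation}
It is nonincreasing and equals $\Tr(\Sigma)$ for $p\ge p_0$. Put $\gap=L(p_0-1)-L(p_0)$, with $\gap=\infty$ when $p_0=0$.

We consider three nested classes, $\cS\subset\cN\subset\cG$.
\begin{itemize}
\item $\cG$ contains all processes satisfying Assumption~\ref{a1} (stability and bounded spectrum) and Assumption~\ref{a2} (i.i.d.\ innovations with a fourth moment bound).
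\item $\cN$ contains those for which $A_1,\dots,A_{p_0},\Sigma$ are commuting normal matrices.
\item $\cS$ contains those for which they are commuting symmetric matrices.
\end{itemize}
The class $\cS$ has the structure studied by \citet{lap}. It includes network autoregressions in which all these matrices are functions of an unknown undirected graph. The class $\cN$ also allows directed propagation, as in translation invariant models on a periodic lattice. In every class the matrices may be dense.

The matrix version of the determinant in \eqref{corner} is
\[
\mathcal D_p(s)=\sum_{\sigma}\sgn(\sigma)\,\Gamma_{s+\sigma(1)-1}\Gamma_{s+\sigma(2)-2}\cdots\Gamma_{s+\sigma(p)-p},
\]
where $\sigma$ runs over the permutations of $\{1,\dots,p\}$. Define a criterion $D_p$ and its degree $m_p$ by
\begin{equation}\label{Dp}
D_p=\Tr\mathcal D_p(2),\quad m_p=p\quad\text{for }\cS;\qquad
D_p=\Tr\{\mathcal D_p(1)\mathcal D_p(1)^T\},\quad m_p=2p\quad\text{for }\cN .
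\end{equation}

\begin{theorem}[Flat determinant]\label{t1}
For a process in $\cS$ or $\cN$, with the corresponding definition in \eqref{Dp}, we have $D_p=0$ for all $p>p_0$. If $p_0\ge1$, then $D_{p_0}\ge c\cdot\gap$.
\end{theorem}

To estimate $D_p$, we compute each factor from a different part of the series. A \emph{trace polynomial} of degree at most $m$ is a formal sum
\[
F=\sum_w c_w\Tr(\Gamma_{h_1}\cdots\Gamma_{h_j})
\]
over words $w=(h_1,\dots,h_j)$ with $1\le j\le m$ and $|h_i|\le p_{\max}+1$. Write $|F|=\sum_w|c_w|$. Since $\Gamma_h^T=\Gamma_{-h}$, the criterion $D_p$ is a trace polynomial of degree $m_p$. Let $N=\lfloor n/(2m)\rfloor$, and for $i=1,\dots,m$ and $0\le h\le p_{\max}+1$ set
\[
\hat\Gamma_h^{(i)}=\frac1N\sum_{t=(2i-1)N+1}^{2iN}Z_tZ_{t-h}^T,\qquad \hat\Gamma^{(i)}_{-h}=(\hat\Gamma^{(i)}_h)^T .
\]
The \emph{split-sample estimate} of $F$ is
\[
\hat F=\sum_wc_w\Tr\big(\hat\Gamma^{(1)}_{h_1}\cdots\hat\Gamma^{(j)}_{h_j}\big).
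\]

\begin{theorem}[Accuracy of split-sample traces]\label{t2}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold and $Cm^2\log k\le n\le k$. For every trace polynomial $F$ of degree at most $m$ and every $x>0$,
\[
\Prob(|\hat F-F|>x)\le\frac1k+\frac{|F|^2}{x^2}\Big(\frac{Cmk}{n}\Big)^m .
\]
\end{theorem}

\section{Estimators of VAR order and their optimality}\label{s4}

For a class $\cC$ and $1\le p\le p_{\max}$, define the \emph{critical gap} $\Delta^*(\cC,p)$ as the infimum of all $\Delta>0$ with the following property: some estimator $\hat p$ satisfies $\Prob(\hat p\ne p_0)\le1/4$ for every process in $\cC$ with $p_0\le p$ and $\gap\ge\Delta$. The estimator may be any function of the $n$ observations. A finite gap never exceeds $\Tr(\Gamma_0)\le\kappa k$, so $\Delta^*(\cC,p)\le\kappa k$.

\subsection{A common eigenbasis}

Let $\hat D_p$ be the split-sample estimate of $D_p$ with $m=m_p$. For $\tau>0$, define
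\[
\hat p_{\rm det}=\max\big\{1\le p\le p_{\max}:\ \hat D_p>\tau(k/n)^{m_p/2}\big\},
\]
with $\hat p_{\rm det}=0$ if the set is empty. The following is our main result.

\begin{theorem}[Minimax gap]\label{t3}
Let $\cC=\cS$ and $m_p=p$, or let $\cC=\cN$ and $m_p=2p$.
\begin{enumerate}
\item[(a)] If $C\log k\le n\le k$, then every process in $\cC$ with $\gap\ge C\tau(k/n)^{m_{p_0}/2}$ satisfies
\[
\Prob(\hat p_{\rm det}\ne p_0)\le C(\tau^{-2}+k^{-1}).
\]
\item[(b)] If $C\log k\le n\le ck$, then for $1\le p\le p_{\max}$,
\[
c\min\{k,(k/n)^{m_p/2}\}\le\Delta^*(\cC,p)\le C\min\{k,(k/n)^{m_p/2}\}.
\]
The lower bound holds for all $1\le n\le ck$, even if the process is known to be Gaussian with order $p-1$ or $p$.
\end{enumerate}
\end{theorem}

The exponent in part (a) involves the true order, so a generous fixed choice of $p_{\max}$ costs only a constant. Taking $\tau=\log k$ gives an estimator that uses neither $\kappa$ nor $\mu$ and loses one logarithmic factor.

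\subsection{Unrestricted coefficients and the relationship to MIC}

Without a common eigenbasis we return to the loss \eqref{loss} and replace its inverse by a polynomial. Put
\[
\rho=\frac{\kappa-1}{\kappa+1},\qquad \kappa_\pm=\frac{\kappa\pm\kappa^{-1}}2 .
\]
For an integer $m\ge3$, let $T_{m-1}$ be the Chebyshev polynomial of degree $m-1$. Define a polynomial $q$ of degree $m-2$ by
\[
1-xq(x)=\frac{T_{m-1}\{(\kappa_+-x)/\kappa_-\}}{T_{m-1}(\kappa_+/\kappa_-)} .
\]
Then $L_m(p)=\Tr(\Gamma_0)-\Tr\{g_pq(G_p)g_p^T\}$, with $L_m(0)=\Tr(\Gamma_0)$, is a trace polynomial of degree at most $m$. Its split-sample estimate $\hat L_m(p)$ is computed by multiplying block matrices. The corresponding version of MIC is
\[
\hat p_m=\argmin_{0\le p\le p_{\max}}\ \hat L_m(p)+\lambda p,\qquad \lambda=10\kappa\rho^{m-1}k .
\]

\begin{theorem}[Unrestricted coefficients]\label{t4}
Let $m\ge3$. The constants below do not depend on $m$.
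\begin{enumerate}
\item[(a)] If $Cmk^{1-2/m}\le n\le k$, then every process in $\cG$ with $\gap\ge C\rho^mk$ satisfies
\[
\Prob(\hat p_m\ne p_0)\le \frac Ck+\Big(\frac{Cmk^{1-2/m}}{n}\Big)^m .
\]
\item[(b)] If $1\le n\le cm^{-3}k^{1-2/m}$ and $2\le p\le p_{\max}$, then $\Delta^*(\cG,p)\ge cm^{-5}\rho^mk$, even for Gaussian processes.
\end{enumerate}
\end{theorem}

Part (b) shows that the common eigenbasis in Theorem~\ref{t3} cannot be dropped. Let $n=\lfloor k^{a}\rfloor$ with $1-1/p<a<1$ and $p\ge2$. The critical gap is then polynomially smaller than $k$ in $\cS$ and $\cN$, but it remains a constant fraction of $k$ in $\cG$.

\begin{corollary}[Sample size]\label{cor}
Fix $0<\delta<c$ and $p\le p_{\max}$. Let $n^*(\cC)$ be the smallest $n$ for which $\Delta^*(\cC,p)<\delta k$. As $k\to\infty$,
\[
n^*(\cS)\asymp k^{1-2/p}\quad(p\ge3),\qquad n^*(\cN)\asymp k^{1-1/p}\quad(p\ge2),
\]
with constants that also depend on $\delta$. For $p\ge2$, the lower and upper limits of $\log n^*(\cG)/\log k$ as $k\to\infty$ are both of the form
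\[
1-(2+o(1))\frac{\log(1/\rho)}{\log(1/\delta)}\qquad\text{as }\delta\to0 .
\]
\end{corollary}

\section{Discussion}\label{s5}

When the gap is large enough, the flat part of the loss can be located with far fewer observations than least squares needs. Under a common eigenbasis, the difficulty is governed by the least degree of a polynomial that detects the last lag without cancellation. This degree is $p$ for symmetric coefficients and $2p$ for normal coefficients. For unrestricted coefficients and $p\ge2$, the degree required grows logarithmically as the gap per variable shrinks.

The results are theoretical. We have not optimized the constants or studied the estimators numerically. The spectral bounds exclude unit roots and pervasive factors, and $\hat p_m$ needs a valid value of $\kappa$. It would be useful to learn whether the thresholds can be calibrated from overfitted lags, as the MIC penalty is in \citet{hs}. The critical gap for processes that split into small independent blocks in an unknown basis also remains open.

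\appendix

\section{Assumptions}

Fix $\kappa>1$ and $\mu\ge2$, and write $A(z)=I-\sum_iA_iz^i$.

\begin{assumption}[Stability and bounded spectrum]\label{a1}
We have $\det A(z)\ne0$ for $|z|\le1$. For every $\omega$, the eigenvalues of the spectral density $f(\omega)=\sum_h\Gamma_he^{-\mathrm ih\omega}$ lie in $[1/\kappa,\kappa]$.
\end{assumption}

Spectral bounds of this kind are common in high-dimensional time series \citep{basu}. They imply that the covariance matrix of any finite stretch of the process has eigenvalues in $[1/\kappa,\kappa]$. The same is then true of its Schur complements, including $\Sigma$. Also $\|\Gamma_h\|\le\kappa$.

For $p_0\ge1$, let $\Omega$ be the covariance of the residual of $Z_{t-p_0}$ after projection on $Z_{t-1},\dots,Z_{t-p_0+1}$. The prediction error with $p_0-1$ lags is $\epsilon_t$ plus $A_{p_0}$ times this residual, so $\gap=\Tr(A_{p_0}\Omega A_{p_0}^T)$. Since $\Omega$ is a Schur complement,
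\begin{equation}\label{gapA}
\kappa^{-1}\|A_{p_0}\|_F^2\le\gap\le\kappa\|A_{p_0}\|_F^2 .
\end{equation}

\begin{assumption}[Innovations]\label{a2}
We have $\epsilon_t=\Sigma^{1/2}\eta_t$, where the $\eta_t$ are i.i.d.\ with mean zero and identity covariance, and $\Var(\eta_t^TK\eta_t)\le\mu\|K\|_F^2$ for every symmetric matrix $K$.
\end{assumption}

Gaussian innovations satisfy this with $\mu=2$. It also holds when $\eta_t$ is any rotation of a vector of independent standardized coordinates with fourth moments at most $\mu+1$.

\section{Proofs of the upper bounds}

\subsection{Flat determinant}

\begin{proof}[Proof of Theorem~\ref{t1}]
Commuting normal matrices and their adjoints are diagonal in a common unitary basis. Write $A(z)^{-1}=\sum_l\Psi_lz^l$. Then $\Gamma_h=\sum_l\Psi_{l+h}\Sigma\Psi_l^T$ for $h\ge0$, so all autocovariances are diagonal in that basis too. Their $j$th diagonal entries satisfy the scalar Yule--Walker equations, whose coefficients $a_i^{(j)}$ are the $j$th diagonal entries of the $A_i$. The eigenvalues of $\mathcal D_p(s)$ are therefore the scalar determinants $\det H^{(j)}_p(s)$.

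For $p\ge\max(p_0,1)$, equation \eqref{corner} gives
\[
D_p=\sum_{j=1}^k(a_p^{(j)})^2\det H_p^{(j)}(0)\ \text{ in }\cS,\qquad
D_p=\sum_{j=1}^k|a_p^{(j)}|^2\{\det H_p^{(j)}(0)\}^2\ \text{ in }\cN .
\]
Both sums vanish when $p>p_0$. In $\cS$ the $a_p^{(j)}$ are real, and in both classes $\det H_p^{(j)}(0)\ge\kappa^{-p}$. Hence $D_{p_0}\ge\kappa^{-2p_0}\|A_{p_0}\|_F^2$, and \eqref{gapA} finishes the proof.
\end{proof}

\subsection{Accuracy of split-sample traces}

We first bound the covariance of one sample autocovariance. We then treat products of independent factors, and finally show that the actual factors are close to independent ones.

\begin{proof}[Proof of Theorem~\ref{t2}]
\emph{Step 1: one factor.} For a fixed matrix $M$, write $\Tr(M\hat\Gamma_h^{(i)})=\mathbf Z^TK\mathbf Z$. Here $\mathbf Z$ stacks the observations used, and $K$ is symmetric with $\|K\|_F^2\le\|M\|_F^2/N$. The moving average representation gives $\mathbf Z=\mathcal L\eta$, where $\eta$ stacks the $\eta_t$ and $\|\mathcal L\|^2=\|\Cov(\mathbf Z)\|\le\kappa$. Let $K'=\mathcal L^TK\mathcal L$, with $k\times k$ blocks $K'_{st}$. By independence and Assumption~\ref{a2},
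\[
\Var(\eta^TK'\eta)=\sum_t\Var(\eta_t^TK'_{tt}\eta_t)+2\sum_{s\ne t}\|K'_{st}\|_F^2\le\mu\|K'\|_F^2\le\mu\kappa^2\|M\|_F^2/N .
\]
Thus $\Cov(\mathrm{vec}\,\hat\Gamma_h^{(i)})\preceq vI$, where $v=\mu\kappa^2/N$.

\emph{Step 2: independent factors.} Fix a word $w=(h_1,\dots,h_j)$. Let $\tilde\Gamma^{(i)}_{h_i}=\Gamma_{h_i}+E_i$, $i\le j$, be independent, each with the law of $\hat\Gamma^{(i)}_{h_i}$. Expand the trace of their product. Apart from the target $\Tr(\Gamma_{h_1}\cdots\Gamma_{h_j})$, there is one term for each nonempty subset $\{i_1<\dots<i_s\}$ of $\{1,\dots,j\}$. By cyclicity it has the form
\[
\Tr(E_{i_1}B_1\cdots E_{i_s}B_s),
\]
where each $B_l$ is a possibly empty product of autocovariances. The $E_i$ are centered, so different subsets give orthogonal terms.

The displayed term is a linear form in $\mathrm{vec}\,E_{i_1}\otimes\dots\otimes\mathrm{vec}\,E_{i_s}$, whose second moment matrix is at most $v^sI$. The coefficient vector of this form has squared norm $\prod_l\|B_l\|_F^2\le k^s\kappa^{2m}$. Summing over subsets, the mean squared error for the word is at most
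\begin{equation}\label{mse}
\kappa^{2m}(1+kv)^m\le(Cmk/n)^m ,
\end{equation}
because $N\ge n/(4m)$ and $n\le k$.

\emph{Step 3: decay of dependence.} At $z=e^{-\mathrm i\omega}$ we have $\Sigma=A(z)f(\omega)A(z)^*$. Hence $\|A(z)\|\le\kappa$ and $\|A(z)^{-1}\|\le\kappa$ on the unit circle. The first bound gives $\|A_i\|\le\kappa$, so $A$ is $C$-Lipschitz on $|z|\le2$. A Neumann series now gives $\|A(z)^{-1}\|\le2\kappa$ for $1\le|z|\le e^c$. By stability and Cauchy's estimate, $\|\Psi_l\|\le2\kappa e^{-cl}$.

\emph{Step 4: coupling.} For each $i$, replace the innovations at times up to $(2i-2)N$ by a fresh independent sequence. Call the resulting process $\tilde Z^{(i)}$, and compute $\tilde\Gamma_h^{(i)}$ from it. These matrices are independent across $i$ and have the laws required in Step 2. At every time $t$ used in block $i$, Step 3 gives $\E\|Z_t-\tilde Z_t^{(i)}\|^2\le Cke^{-2cN}$. By the Cauchy--Schwarz inequality,
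\[
\E\|\hat\Gamma_h^{(i)}-\tilde\Gamma_h^{(i)}\|_F\le Cke^{-cN},\qquad
\E\|\hat\Gamma_h^{(i)}\|_F=\E\|\tilde\Gamma_h^{(i)}\|_F\le\kappa k .
\]
There are at most $Ck$ pairs $(i,h)$. By Markov's inequality, on an event $\mathcal E$ of probability at least $1-1/k$, all these differences have norm at most $Ck^3e^{-cN}$ and all these matrices have norm at most $Ck^3$.

Replace the factors of a word one at a time. On $\mathcal E$, the trace changes by at most $km(Ck^3)^me^{-cN}$ in total, which is at most one when $n\ge Cm^2\log k$. With \eqref{mse} and Minkowski's inequality, this gives
\[
\E\{(\hat F-F)^21_{\mathcal E}\}\le|F|^2(Cmk/n)^m .
\]
The theorem follows from Markov's inequality.
\end{proof}

\subsection{Recovery of the order}

\begin{proof}[Proof of Theorem~\ref{t3}(a) and the upper bound in (b)]
By Theorem~\ref{t2}, with probability at least $1-C(\tau^{-2}+k^{-1})$ we have $|\hat D_p-D_p|\le\tau(k/n)^{m_p/2}$ for all $p\le p_{\max}$. On this event, Theorem~\ref{t1} shows that no $p>p_0$ passes its threshold. If $p_0\ge1$, the gap condition gives $D_{p_0}>2\tau(k/n)^{m_{p_0}/2}$, so $p_0$ passes. This proves (a).

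For (b), take $\tau$ to be a large constant and note that $n\le ck$ forces $k\ge1/c$. The error probability is then at most $1/4$. Since $m_{p_0}\le m_p$ and $\Delta^*\le\kappa k$, the upper bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}(a)]
Since $\kappa_+/\kappa_-=(\rho+\rho^{-1})/2$, we have $T_{m-1}(\kappa_+/\kappa_-)\ge\rho^{1-m}/2$. Thus $|1-xq(x)|\le2\rho^{m-1}$ on $[1/\kappa,\kappa]$, and
\[
|L_m(p)-L(p)|\le2\rho^{m-1}\Tr(g_pG_p^{-1}g_p^T)\le 2\kappa\rho^{m-1}k=\lambda/5 .
\]
The Chebyshev recurrence shows that the absolute coefficients of $q$ sum to at most $C^m$. Multiplying out the blocks, the absolute coefficients of the trace polynomial $L_m(p)$ also sum to at most $C^m$.

The condition $Cmk^{1-2/m}\le n\le k$ implies $m\le2\log k$ and $n\ge Cmk^{1/3}$. Theorem~\ref{t2} therefore applies. Use it with $x=\lambda/5$ and take a union bound over $p$. Outside an event of the stated probability, $|\hat L_m(p)-L(p)|\le2\lambda/5$ for all $p$.

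For $p>p_0$, the penalized criterion then exceeds its value at $p_0$ by at least $\lambda/5$. For $p<p_0$, it exceeds that value by at least $\gap-(p_{\max}+4/5)\lambda$, which is positive.
\end{proof}

\section{Proofs of the lower bounds}

All three lower bounds use one comparison lemma. It shows that an unknown rotation hides any difference between two processes that is invisible to polynomials of low degree. After proving it, we construct a suitable pair for each class.

\subsection{Matched processes are hard to distinguish}

Let $\nu_0$ and $\nu_1$ be probability distributions over $b$-dimensional Gaussian VARs satisfying Assumption~\ref{a1}. Call a polynomial in the entries of finitely many autocovariances \emph{invariant} if it is unchanged when every $\Gamma_h$ is replaced by $O^T\Gamma_hO$, for any orthogonal $b\times b$ matrix $O$. Say that $\nu_0$ and $\nu_1$ \emph{match below degree $m$} if every invariant polynomial of degree less than $m$ has the same integral under both.

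For an integer $J$ with $Jb\le k/4$ and for $e\in\{0,1\}$, form a $k$-dimensional process by stacking the following independent components:
\begin{enumerate}
\item[(i)] $J$ blocks whose parameters are drawn independently from $\nu_e$;
\item[(ii)] $\lfloor k/4\rfloor$ copies of a fixed scalar Gaussian autoregression, called the padding;
\item[(iii)] Gaussian white noise of variance $\kappa_+$ in the remaining coordinates, of which there are at least $k/2$.
\end{enumerate}
Multiply the result by an independent, uniformly distributed orthogonal matrix. Let $\mathbb Q_e$ be the law of $n$ consecutive observations.

\begin{lemma}\label{l1}
If $\nu_0$ and $\nu_1$ match below degree $m\ge1$, the total variation distance satisfies
\[
\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le J\Big\{\frac{Cb^2(nb+m)}k\Big\}^{m/2}.
\]
\end{lemma}

\begin{proof}
We may assume $b^2(nb+m)\le ck$, since otherwise the bound is trivial. Change the distribution of the blocks from $\nu_0$ to $\nu_1$ one at a time. In each step, consider the changing block together with the white noise coordinates, and let $k'\ge k/2$ be their total dimension. Applying an independent uniform rotation to these $k'$ coordinates first does not change the law of the final data. The other coordinates are independent of them and have the same law before and after the step. It therefore suffices to compare the two laws of the $k'$ rotated coordinates, and to multiply the result by $J$.

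Divide these coordinates by $\sqrt{\kappa_+}$. Given the block parameter $\theta$ and the first $b$ columns $R$ of the rotation, the $n$ observations are Gaussian with covariance
\[
I+(I_n\otimes R)W_\theta(I_n\otimes R)^T .
\]
Here $\kappa_+(I+W_\theta)$ is the $nb\times nb$ covariance matrix of $n$ observations of the block. By Assumption~\ref{a1}, $\|W_\theta\|\le\beta$, where $\beta=\kappa_-/\kappa_+<1$.

For symmetric $B,B'$ of norm less than one, the densities of $N(0,I+B)$ and $N(0,I+B')$ relative to $N(0,I)$ have inner product $\det(I-BB')^{-1/2}$ in $L^2(N(0,I))$. This Gaussian integral is a standard tool for spiked covariance models \citep[see][]{cmw}. Let $\ell_0,\ell_1$ be the relative densities of our two mixtures, and put $\nu=\nu_1-\nu_0$. Then
\begin{equation}\label{chi}
\|\ell_1-\ell_0\|_{L^2}^2=\iint\E\det(I-X)^{-1/2}\,d\nu(\theta)\,d\nu(\theta'),\qquad
X=W_\theta(I_n\otimes M)W_{\theta'}(I_n\otimes M)^T,
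\end{equation}
where $M=R^TR'$ for an independent copy $R'$ of $R$. Note that $\|X\|\le\beta^2\|M\|^2\le\beta^2$.

Expand $\det(I-X)^{-1/2}=\sum_{j\ge0}\phi_j(X)$ into homogeneous polynomials. Factoring over the eigenvalues of $X$ gives $|\phi_j(X)|\le(u)_j\|X\|^j/j!$, where $u=nb/2$ and $(u)_j=u(u+1)\cdots(u+j-1)$. For fixed $\theta'$, the expectation $\E\phi_j(X)$ is a polynomial of degree at most $j$ in the autocovariances of $\theta$. It is invariant, because $OM$ has the same law as $M$. Hence the terms with $j<m$ contribute nothing to \eqref{chi}.

With $y=\beta^2\|M\|^2$, the remaining terms are bounded in absolute value by
\[
\sum_{j\ge m}\frac{(u)_j}{j!}y^j\le\frac{(u)_m}{m!}y^m(1-y)^{-u-m}\le\frac{(u+m)^m}{m!}\,\psi(\|M\|^2),
\]
where $\psi(x)=x^me^{ax}$ and $a=(u+m)/(1-\beta^2)$.

Each entry of $M$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^{k'}$. Its even moments are at most those of $\zeta/\sqrt{k'}$, with $\zeta$ standard normal. The function $\psi$ has nonnegative Taylor coefficients. Using $\|M\|^2\le\sum_{i,l}M_{il}^2$ and Jensen's inequality, we get
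\[
\E\psi(\|M\|^2)\le\E\psi(b^2M_{11}^2)\le\E\psi(b^2\zeta^2/k')
=\Big(\frac{b^2}{k'}\Big)^m(2m-1)!!\Big(1-\frac{2ab^2}{k'}\Big)^{-m-1/2}.
\]
Our initial assumption ensures $2ab^2/k'\le1/2$. Also $(2m-1)!!\le2^mm!$, and $|\nu|$ has mass at most two. So \eqref{chi} is at most $4\sqrt2\,\{4b^2(u+m)/k'\}^m$. The total variation distance for one step is at most half the square root of this quantity.
\end{proof}

Fix $r_*\in(0,1)$ with $\{(1+r_*)/(1-r_*)\}^{2p_{\max}}\le\kappa$. For $r\in\mathbb C^p$ with all $|r_j|\le r_*$, define
\[
\varphi_r(\omega)=\prod_{j=1}^p|1-r_je^{-\mathrm i\omega}|^{-2},\qquad
v_r=\frac1{2\pi}\int_0^{2\pi}\varphi_r(\omega)\,d\omega,\qquad f_r=\varphi_r/v_r .
\]
Then $1/\kappa\le f_r\le\kappa$. It is the spectral density of the autoregression with lag polynomial $\prod_j(1-r_jz)$ and innovation variance $1/v_r$. The coefficient at lag $p$ has modulus $\prod_j|r_j|$.

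When comparing orders $p-1$ and $p$, we use the padding given by $r=(r_*,\dots,r_*,0)$. Suppose $\nu_0$ is supported on orders less than $p$. Then every process in the mixture $\mathbb Q_0$ has order exactly $p-1$, and by \eqref{gapA} its gap is at least $ck$.

\subsection{A common eigenbasis}

\begin{lemma}\label{l2}
Let $1\le p\le p_{\max}$. Take $(\cC,b)=(\cS,1)$ or $(\cC,b)=(\cN,2)$. There are distributions $\nu_0,\nu_1$ over $b$-dimensional Gaussian processes in $\cC$ that match below degree $m_p$ and have the following properties. The order is less than $p$ under $\nu_0$. It is at most $p$ under $\nu_1$, and $\nu_1(\|A_p\|_F^2\ge c)\ge c$.
\end{lemma}

We first deduce the lower bound, and then prove the lemma.

\begin{proof}[Proof of the lower bound in Theorem~\ref{t3}(b)]
Use the pair from Lemma~\ref{l2} with $J=\lfloor c_1\min\{k,(k/n)^{m_p/2}\}\rfloor$. Stacking and rotating preserve the class $\cC$. For a small enough constant $c_1$ we have $Jb\le k/4$, and Lemma~\ref{l1} gives $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le1/8$.

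By reducing $c$ in the condition $n\le ck$, we can make $J$ exceed any given constant. Chebyshev's inequality then shows that, with probability at least $7/8$, at least $cJ$ of the blocks drawn from $\nu_1$ have $\|A_p\|_F^2\ge c$. In that case the whole process has order $p$, and by \eqref{gapA} its gap is at least $cJ$.

Suppose $\hat p$ has error probability at most $1/4$ whenever the gap is at least $c_2J$, for a small enough constant $c_2$. Then
\[
\mathbb Q_0(\hat p=p)\le\tfrac14,\qquad\mathbb Q_1(\hat p=p)\ge\tfrac78\cdot\tfrac34 .
\]
This contradicts the total variation bound, so $\Delta^*(\cC,p)\ge c_2J$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l2}]
For $\cS$ we use real $r$ and the scalar autoregression with spectral density $f_r$. For $\cN$ we use complex $r$. We replace each coefficient $x+\mathrm iy$ by the matrix $\big(\begin{smallmatrix}x&-y\\y&x\end{smallmatrix}\big)$ and take $\Sigma=I_2/v_r$. This gives a real bivariate process in $\cN$. In a fixed unitary basis its spectral density is diagonal, with entries $f_r(\omega)$ and $f_r(-\omega)$. In both cases, every autocovariance entry is a fixed linear combination of Fourier coefficients of $f_r$.

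It is enough to find nonzero finite positive measures $\nu_0,\nu_1$, with suitable supports, such that
\begin{equation}\label{match}
\int\prod_{i=1}^{m_p-1}f_r(\omega_i)\,d\nu_0(r)=\int\prod_{i=1}^{m_p-1}f_r(\omega_i)\,d\nu_1(r)
\qquad\text{for all }\omega_1,\dots,\omega_{m_p-1}.
\end{equation}
Indeed, each $f_r$ has average one, so integrating out frequencies gives the same identity with fewer factors. In particular the two masses agree and can be normalized to one. Taking Fourier coefficients then matches all polynomials of degree less than $m_p$.

\emph{Symmetric coefficients.} Let $r_j=jr_*/p$ and $y_j=(r_j+r_j^{-1})/2$. The $y_j$ are distinct, and $|1-r_je^{-\mathrm i\omega}|^2=2r_j(y_j-\cos\omega)$. Let $r^{(l)}$ be $r$ with its $l$th entry set to zero. Then $f_{r^{(l)}}(\omega)$ is a positive multiple of $(y_l-\cos\omega)f_r(\omega)$.

Interpolate the monic polynomial $y\mapsto\prod_{i=1}^{p-1}(y-\cos\omega_i)$ at $y_1,\dots,y_p$ and compare leading coefficients. This gives
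\[
1=\sum_{l=1}^p\frac{\prod_{i=1}^{p-1}(y_l-\cos\omega_i)}{\prod_{j\ne l}(y_l-y_j)} .
\]
Multiplying by $\prod_if_r(\omega_i)$, we obtain real numbers $c_l$, not depending on the frequencies, such that
\[
\prod_{i=1}^{p-1}f_r(\omega_i)=\sum_{l=1}^pc_l\prod_{i=1}^{p-1}f_{r^{(l)}}(\omega_i).
\]
Let $\nu_0$ put mass $\max(c_l,0)$ at each $r^{(l)}$. Let $\nu_1$ put mass $\max(-c_l,0)$ at each $r^{(l)}$ and mass one at $r$. Then \eqref{match} holds. Each $r^{(l)}$ gives order $p-1$ and $r$ gives order $p$, as required.

\emph{Normal coefficients.} Write $\Vdm(x)=\prod_{j<l}(x_l-x_j)$ for the Vandermonde determinant, and put $z_i=e^{\mathrm i\omega_i}$ for $i=1,\dots,2p-1$. For $r,u\in\mathbb C^p$ with entries in the open unit disc, define the holomorphic function
\[
\Phi(r,u)=\frac{\Vdm(r)\Vdm(u)\prod_{j,l=1}^p(1-r_ju_l)}{\prod_{j=1}^p\prod_{i=1}^{2p-1}(1-r_j\bar z_i)(1-u_jz_i)} .
\]
At $u=\bar r$ it becomes
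\begin{equation}\label{diag}
\Phi(r,\bar r)=w(r)\prod_{i=1}^{2p-1}f_r(\omega_i),\qquad
w(r)=v_r^{2p-1}\,|\Vdm(r)|^2\prod_{j,l=1}^p(1-r_j\bar r_l).
\end{equation}
The weight $w(r)$ is nonnegative, and it is positive when the $r_j$ are distinct.

Let $\chi(y)=\prod_i(y-z_i)$. When all $u_j\ne0$, put $x=(r_1,\dots,r_p,1/u_1,\dots,1/u_p)$. Then
\[
\Vdm(x)=\pm\Vdm(r)\Vdm(u)\prod_{j,l}(1-r_ju_l)\prod_ju_j^{-(2p-1)},
\]
while
\[
\chi(1/u_j)=u_j^{-(2p-1)}\prod_i(1-u_jz_i),\qquad \chi(r_j)=\chi(0)\prod_i(1-r_j\bar z_i).
\]
The powers of $u_j$ cancel, and so
\[
\Phi(r,u)=\pm\chi(0)^p\,\frac{\Vdm(x)}{\prod_{l=1}^{2p}\chi(x_l)} .
\]
Since $\chi$ is monic of degree $2p-1$, the last column $(x_l^{2p-1})_l$ of the Vandermonde matrix can be replaced by $(\chi(x_l))_l$. Expanding along this column writes $\Phi$ as a sum of $2p$ terms, the $l$th of which does not depend on $x_l$. Consequently
\begin{equation}\label{mixed}
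\partial_{r_1}\cdots\partial_{r_p}\partial_{u_1}\cdots\partial_{u_p}\Phi=0 ,
\end{equation}
and by continuity this holds on the whole polydisc. (This vanishing can also be read as a case of the modification rules for characters of the general linear group; see \citealp{koike}.)

Let $\Phi_\alpha$ be the Taylor coefficient of $r^\alpha u^\alpha$, for $\alpha\in\{0,1,\dots\}^p$. By \eqref{mixed}, $\Phi_\alpha=0$ if no entry of $\alpha$ is zero. Since $\Phi$ is antisymmetric in $r$, also $\Phi_\alpha=0$ if two entries are zero. Finally, $\Phi_\alpha$ is unchanged by permuting $\alpha$, because $\Phi$ is unchanged by permuting $r$ and $u$ together. Therefore
\begin{equation}\label{torus}
\sum_\alpha\Phi_\alpha r_*^{2|\alpha|}=p\sum_{\alpha:\,\alpha_p=0}\Phi_\alpha r_*^{2|\alpha|}.
\end{equation}

Let $\pi_1$ be the uniform distribution on $\{|r_1|=\dots=|r_p|=r_*\}$. Let $\pi_0$ be the uniform distribution on $\{|r_1|=\dots=|r_{p-1}|=r_*,\ r_p=0\}$. Integrating the Taylor series term by term shows that \eqref{torus} is the identity
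\[
\int\Phi(r,\bar r)\,d\pi_1=p\int\Phi(r,\bar r)\,d\pi_0 .
\]
By \eqref{diag}, the measures $d\nu_1=w\,d\pi_1$ and $d\nu_0=pw\,d\pi_0$ satisfy \eqref{match}. Under $\nu_0$ the order is $p-1$. Under $\nu_1$ it is $p$, with $\|A_p\|_F^2=2r_*^{2p}$.
\end{proof}

\subsection{Unrestricted coefficients}

We use the following classical theorem \citep[Section 7]{procesi}. Every polynomial in the entries of several square matrices that is invariant under simultaneous orthogonal conjugation is a polynomial in traces of products of these matrices and their transposes. By homogeneity, an invariant of degree less than $m$ needs only products of fewer than $m$ factors.

\begin{proof}[Proof of Theorem~\ref{t4}(b)]
\emph{Step 1: two covariance matrices.} Put $d=\lceil m/2\rceil\ge2$ and $\kappa'=\kappa-(\kappa-1)/d$. Define $\rho'$ and $\kappa'_\pm$ from $\kappa'$ as before. Then $\rho'\ge(1-1/d)\rho$, so $(\rho')^d\ge\rho^d/4$. Let $\varepsilon=(1/\kappa'-1/\kappa)/2$, which is at least $c/m$.

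Let $\Lambda_0$ be diagonal with entries $\kappa'_++\kappa'_-\cos(i\pi/d)$, $i=1,\dots,2d$. Let $x,y\in\mathbb R^{2d}$ be the unit vectors with $x_i=(2d)^{-1/2}$ and $y_i=(-1)^ix_i$. The average over $i$ of $(-1)^i\cos(li\pi/d)$ is one when $l$ is an odd multiple of $d$, and zero otherwise. Also
\[
(\kappa'_++\kappa'_-\cos\vartheta)^{-1}=1+2\sum_{l\ge1}(-\rho')^l\cos(l\vartheta).
\]
It follows that
\begin{equation}\label{cheb}
x^T\Lambda_0^jy=0\quad(0\le j<d),\qquad |x^T\Lambda_0^{-1}y|\ge2(\rho')^d .
\end{equation}

Let $\Lambda=\mathrm{diag}(\Lambda_0,\Lambda_0)$. In $\mathbb R^{4d}$, put $\mathbf v=\varepsilon(x,0)$, $\mathbf y_1=\varepsilon(y,0)$ and $\mathbf y_0=\varepsilon(0,y)$. For $e\in\{0,1\}$, define
\[
K_e=\begin{bmatrix}1&\mathbf v^T&0\\ \mathbf v&\Lambda&\mathbf y_e\\0&\mathbf y_e^T&1\end{bmatrix}.
\]
This matrix has size $b=4d+2\le4m$. Its diagonal entries lie in $[1/\kappa',\kappa']$ and its off-diagonal part has norm at most $2\varepsilon$. Its eigenvalues therefore lie in $[1/\kappa,\kappa]$.

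\emph{Step 2: two autoregressions.} Let $(V_t,U_t,Y_t)$ be i.i.d.\ $N(0,K_e)$, with $V_t$ and $Y_t$ scalar, and set
\[
\xi_t=(V_t,\ U_{t-1},\ Y_{t-p}).
\]
At every frequency, the spectral density of $\xi$ is unitarily conjugate to $K_e$. Given the past of $\xi$, the conditional mean of $V_t$ is zero and that of $U_{t-1}$ is $\mathbf vV_{t-1}$. Since $p\ge2$, the conditional mean of $Y_{t-p}$ is its regression on $U_{t-p}$ and $V_{t-p}$, which appear at lags $p-1$ and $p$. So $\xi$ is a Gaussian VAR of order at most $p$. It is stable because its coefficient matrices are strictly lower triangular.

The only entry of $A_p$ that can be nonzero is the regression coefficient
\[
-\frac{\mathbf v^T\Lambda^{-1}\mathbf y_e}{1-\mathbf v^T\Lambda^{-1}\mathbf v},
\]
whose denominator lies in $(0,1]$. It vanishes for $e=0$. For $e=1$, \eqref{cheb} gives
\[
\|A_p\|_F^2\ge4\varepsilon^4(\rho')^{2d}\ge cm^{-4}\rho^m .
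\]

\emph{Step 3: matching.} Each autocovariance of $\xi$ is obtained from $K_e$ by setting some of its nine blocks to zero, in a pattern that does not depend on $e$. The trace of a product of $l$ autocovariances is thus a sum over certain closed walks of length $l$ on the three vertices $V,U,Y$. Loops are allowed, and there is no edge between $V$ and $Y$.

A walk that stays at $U$ contributes $\Tr(\Lambda^l)$. Any other walk contributes a product with one factor for each excursion through $U$. An excursion of $j+2$ steps gives
\[
\mathbf v^T\Lambda^j\mathbf v,\qquad \mathbf y_e^T\Lambda^j\mathbf y_e\qquad\text{or}\qquad\mathbf v^T\Lambda^j\mathbf y_e .
\]
Only the last kind, a crossing between $V$ and $Y$, depends on $e$. By \eqref{cheb} it is zero for both values of $e$ when $j<d$. A closed walk that crosses must also cross back. Its contribution can therefore depend on $e$ only if $l\ge2(d+2)>m$. By the theorem quoted above, the point masses at these two processes match below degree $m$.

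\emph{Step 4: conclusion.} Take $J=\lfloor k/(4b)\rfloor$. The hypothesis implies $k\ge m^3/c$, so $J\ge k/(32m)$. By Lemma~\ref{l1} and the bound on $n$,
\[
\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le k(Cm^3n/k)^{m/2}\le1/8 .
\]
Every process in $\mathbb Q_0$ has order $p-1$ and gap at least $ck$. Every process in $\mathbb Q_1$ has order $p$ and, by \eqref{gapA}, gap at least $cm^{-5}\rho^mk$. An estimator with error probability at most $1/4$ on all of them would force $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\ge1/2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For $\cS$ and $\cN$ we have $m_p\ge3$, so $k^{1-2/m_p}$ grows faster than $\log k$ and slower than $k$. Both claims follow by comparing the bounds of Theorem~\ref{t3}(b) with $\delta k$.

For $\cG$ and small $\delta$, let $m^+$ be the smallest $m\ge3$ with $C\rho^m<\delta$, and let $m^-$ be the largest $m$ with $cm^{-5}\rho^m\ge\delta$. By Theorem~\ref{t4}, the lower and upper limits of $\log n^*(\cG)/\log k$ lie in $[1-2/m^-,\,1-2/m^+]$. As $\delta\to0$, both $m^-$ and $m^+$ equal $(1+o(1))\log(1/\delta)/\log(1/\rho)$.
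\end{proof}

\end{document}
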